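# Least Anisotropy of Periodic Regularizers with a Decomposable Proximity Operator; Sharp Order in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a graph total variation, a box constraint can be imposed by clipping the unconstrained proximity operator. With the isotropic total variation, it cannot. We determine how much isotropy this property allows, for convex, positively homogeneous regularizers of fixed range and period $T$ on a grid of dimension $d\ge3$. The least anisotropy of the homogenized energy has order $T^{-2(d-1)}$, which is $T^{-4}$ for volume data. The lower bound allows interactions of any order. The matching construction uses only nearest-neighbor edges, with different weights for upward and downward jumps.**

***Index Terms*—Proximity operator, total variation, support function, graph cuts, anisotropy, periodic homogenization.**

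## I. Introduction

**Decomposition of the proximity operator** – Pustelnik and Condat [1] proved that

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g \tag{1}$$

when $h$ applies the same convex penalty to every vertex of a graph and $g$ is a sum of support functions of intervals, evaluated at differences along the edges. Related conditions were given by Yu [2]. The depth estimation model of [1] also contains the isotropic total variation, which lies outside this class. However, their result lets the intervals vary from edge to edge. We ask how close to isotropy this freedom can lead, and whether extending (1) to other regularizers could lead closer.

**Reducing the grid bias** – The classical remedy is to enlarge the neighborhood and use Cauchy–Crofton weights [3]. Another is to let the weights oscillate with period $T$, in which case the anisotropy can tend to zero as $T\to\infty$ [4]. The closest work is by Chambolle and Kreutz [5]. For directed pairwise interactions, they showed that the homogenized energy is the support function of a polytope with at most $3^J$ vertices, where $J$ is the number of interactions per period. This gives an exponentially small lower bound on the anisotropy. They also searched numerically for the best periodic patterns.

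Quantitative constructions exist for shortest paths in the plane [6]–[8], and Burago and Ivanov [6] remark that periodic graphs then give polygons with polynomially many sides. In higher dimension, cuts are no longer dual to paths. To our knowledge, no rate in $T$ has been published for cuts in dimension $d\geq3$.

**Contribution** – Section II states lower and upper bounds of the same order in $T$, for every $d\ge3$ and every fixed range. Section III relates them to the usual discretizations. Section IV gives an explicit construction for $d=3$ and $d=4$. The remaining proofs are in the appendices.

## II. New Result

Fix integers $d\ge3$, $T\ge1$ and $r\ge1$. We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $(\mathbf e_i)$ for the canonical basis, and $t^+=\max(t,0)$. Let $Q=\{0,\dots,T-1\}^d$ and $S_n=n+\{0,\dots,r\}^d$. A *regularizer of range $r$* is a family $g=(g_n)_{n\in\mathbb Z^d}$ of functions $g_n:\mathbb R^{S_n}\to[0,+\infty[$. On a finite box $\Omega\subset\mathbb Z^d$, it acts by $g_\Omega(x)=\sum_{S_n\subset\Omega}g_n(x)$.

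**Assumption II.1** *(i) Each $g_n$ is convex, positively homogeneous, and unchanged when a constant is added to $x$.*

*(ii) The family is $T$-periodic: $g_{n+Tz}(x)=g_n(x_{\cdot+Tz})$ for all $n,z\in\mathbb Z^d$.*

*(iii) On some box $\Omega$ containing $\bigcup_{n\in Q}S_n$, identity (1) holds for $g_\Omega$ and the indicator function $h=\iota_{[0,1]^\Omega}$.*

The *homogenized energy* and the *anisotropy* of $g$ are

$$\varphi_g(\nu)=\frac1{T^d}\inf\Big\{\sum_{n\in Q}g_n(x)\ :\ x-\langle\nu,\cdot\rangle\text{ is $T$-periodic}\Big\},\qquad \mathcal A(g)=\frac{\max_{\mathbb S}\varphi_g}{\min_{\mathbb S}\varphi_g}-1, \tag{2}$$

with $\mathcal A(g)=+\infty$ if the minimum is zero. For pairwise interactions, $\varphi_g(\nu)$ is the least cost per unit area of a large interface with unit normal $\nu$ [5, Proposition 2.6].

**Proposition II.2** *Every regularizer satisfying Assumption II.1 has*

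$$\mathcal A(g)\ \ge\ \frac1{16\,r^2\,T^{2(d-1)}}. \tag{3}$$

Let $\sigma_C(t)=\sup_{p\in C}pt$. We call *edge regularizer* a family of the form

$$g_n(x)=\sum_{i=1}^d\sigma_{C_{n,i}}(x_{n+\mathbf e_i}-x_n), \tag{4}$$

where the compact intervals $C_{n,i}=[a_{n,i},b_{n,i}]$ contain $0$ and are $T$-periodic in $n$. By [1, Proposition II.2], it satisfies (1) on every box, with $h(x)=\sum_nh_0(x_n)$ for any proper lower semicontinuous convex $h_0$. In particular, it satisfies Assumption II.1 with $r=1$.

**Proposition II.3** *For every $d\ge3$ there is a constant $K_d$ such that, for every $T\ge1$, some edge regularizer of period $T$, with $a_{n,i}<0<b_{n,i}$, has*

$$\mathcal A(g)\ \le\ \frac{K_d}{T^{2(d-1)}}. \tag{5}$$

Thus, at fixed range, the class of [1] already has the best order of isotropy that Assumption II.1 permits. Proposition II.2 is proved in Appendix V. Proposition II.3, the main result, is proved in Section IV and Appendices VI and VII.

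## III. Interest in Signal/Image Processing

**Example III.1** *The anisotropic total variation has $T=1$ and $\mathcal A(g)=\sqrt d-1$. The isotropic one, $g_n(x)=(\sum_i(x_{n+\mathbf e_i}-x_n)^2)^{1/2}$, has $\mathcal A(g)=0$. By Proposition II.2, it violates (1) for the box constraint. So does every regularizer of finite range that satisfies Assumption II.1(i)–(ii) and is exactly isotropic.*

**Example III.2** *A Cauchy–Crofton scheme with $J$ edges per voxel has $\varphi_g(\nu)=\sum_{j=1}^J\omega_j|\langle v_j,\nu\rangle|$. Bourgain, Lindenstrauss and Milman [9] proved that such a sum needs $J\ge c_d\,\varepsilon^{-2(d-1)/(d+2)}$ to reach anisotropy $\varepsilon$. For $d=3$, this means at least a constant times $\varepsilon^{-4/5}$ edges at each voxel. Proposition II.3 uses three edges per voxel and period $O(\varepsilon^{-1/4})$, hence $O(\varepsilon^{-3/4})$ edges in an entire period.*

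**Example III.3** *Since $\sigma_{[a,b]}(t)=\frac{b-a}2|t|+\frac{a+b}2t$, an edge regularizer can be written $g_\Omega=\mathrm{TV}_\omega+\langle f,\cdot\rangle$. Here $\mathrm{TV}_\omega$ is a weighted nearest-neighbor total variation and $f$ is a fixed image. For $h$ as above,*

$$\operatorname{prox}_{g_\Omega+h}(y)=\operatorname{prox}_h\big(\operatorname{prox}_{\mathrm{TV}_\omega}(y-f)\big).$$

*So one call to a standard weighted total variation solver suffices.*

The results concern the homogenized energy, and we claim no error bound for images of a given size. The constant $K_d$ and the contrast of the weights are not optimized. The construction uses the asymmetric intervals allowed in [1] and [5]. We do not know whether (5) can be achieved with $a_{n,i}=-b_{n,i}$.

## IV. Application to Volume Data

We first design a small abstract graph and then fold it into one period of the grid. Auxiliary variables are known to shorten polyhedral descriptions of the ball [10]. The difficulty here is that they may enter only through differences along edges. Implicit constants may depend on $d$.

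### A. Network Formulation

A *network* $\mathcal G$ is a finite directed multigraph. Each arc $e$, from $e^-$ to $e^+$, carries a label $\ell_e\in\mathbb Z^d$ and a compact interval $C_e\ni0$. The *size* of $\mathcal G$ is $\sum_e(1+\|\ell_e\|_1)$, and its *energy* is

$$\Phi_{\mathcal G}(\nu)=\inf_u\sum_e\sigma_{C_e}\big(u_{e^+}-u_{e^-}+\langle\ell_e,\nu\rangle\big), \tag{6}$$

where $u$ assigns a real potential to each node. The argument of $\sigma_{C_e}$ is the *tension* of $e$. We use three operations.

- **Combination** – Disjoint unions and rescaled intervals give nonnegative combinations of energies. The sizes add.
- **Substitution** – For a nonzero integer matrix $A$, replacing $\ell_e$ by $A^\top\ell_e$ gives the energy $\Phi_{\mathcal G}(A\,\cdot)$. The size grows by a factor $O(\max|A_{ij}|)$.
- **Rigid arcs** – Arcs forming an undirected forest can be forced to have zero tension. Give each of them the interval $[-W,W]$, where $W$ is the sum of $\max_{p\in C_e}|p|$ over the arcs outside the forest. Indeed, a tension $\tau$ on a forest arc is cancelled by shifting the potentials on one side of that arc in its tree. This saves $W|\tau|$, leaves the other forest tensions unchanged, and costs at most $W|\tau|$ elsewhere.

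**Lemma IV.1** *Let $d\ge3$. There is $c>0$ such that, for all large $T$, every network of size at most $cT^{d-1}$ satisfies $\Phi_{\mathcal G}=\varphi_g$ for some edge regularizer $g$ of period $T$.*

The proof is in Appendix VI. Proposition II.3 now reduces to finding a constant $D>0$ and networks $\mathcal G_N$, $N\ge1$, such that

$$\operatorname{size}(\mathcal G_N)=O(N),\qquad \max_{\mathbb S}|\Phi_{\mathcal G_N}-D|=O(N^{-2}). \tag{7}$$

Indeed, for large $T$, Lemma IV.1 with $N$ a small multiple of $T^{d-1}$ gives (5). For the remaining values of $T$, take the anisotropic total variation. To obtain $a_{n,i}<0<b_{n,i}$, add $[-\eta,\eta]$ to every interval. As $\eta\downarrow0$, the new homogenized energy decreases to $\varphi_g$, uniformly on $\mathbb S$ by Dini's theorem.

### B. Star Networks

Let $\mu$ be a finite positive measure carried by finitely many segments and circles. Set

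$$G_\mu(\lambda,\nu)=\lambda^++\int(\langle\xi,\nu\rangle-\lambda)^+\,d\mu(\xi),\qquad H_\mu(\nu)=\min_{\lambda\in\mathbb R}G_\mu(\lambda,\nu). \tag{8}$$

The minimum is attained at some $\lambda\ge0$. This is a form of the Rockafellar–Uryasev formula for the conditional value-at-risk [11].

Round each coordinate of $\xi$ up or down to a multiple of $1/N$, at random and preserving its mean. Zero coordinates do not move. Let $\mu_N$ be the resulting measure. Suppose that rounding changes $\langle\xi,\nu\rangle$ by at most $\eta(\xi)$. Since $t\mapsto t^+$ is convex, 1-Lipschitz, and affine on each side of $0$,

$$0\le G_{\mu_N}(\lambda,\nu)-G_\mu(\lambda,\nu)\le\int_{|\langle\xi,\nu\rangle-\lambda|\le\eta(\xi)}\eta(\xi)\,d\mu(\xi). \tag{9}$$

For fixed $\mu$, the function $H_{\mu_N}$ is the energy of a network of size $O(N)$. To see this, dilate the supporting curves by $N$. Each meets $O(N)$ lattice cubes, whose edges form a connected graph. Hence some lattice tree with $O(N)$ edges contains $0$ and $N\operatorname{supp}\mu_N$.

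Turn each tree edge $(z,z+\mathbf e_i)$ into a rigid arc with label $-\mathbf e_i$. This forces $u_z=u_0+\langle z,\nu\rangle$. Add a hub, whose potential we write as $u_0+N\lambda$, and the following arcs of label $0$:

- one from $0$ to the hub, with interval $[0,1/N]$;
- one from the hub to each tree node $z$, with interval $[0,\mu_N(\{z/N\})/N]$.

The sum in (6) is then exactly $G_{\mu_N}(\lambda,\nu)$.

### C. Explicit Networks in Dimensions Three and Four

In $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, let $\mu$ be $1/\pi$ times arc length on the unit circles of the two factors. Let $|\nu|=1$, and let $\rho_1,\rho_2$ be the norms of its two components. Write $\rho_k=\sin t_k$, with $t_k\geq0$ and $t_1+t_2=\pi/2$. Restricting the $k$th integral to $|s|\le t_k$ gives

$$G_\mu(\lambda,\nu)=\lambda^++\frac1\pi\sum_{k=1}^2\int_{-\pi}^{\pi}(\rho_k\cos s-\lambda)^+ds\ \ge\ \lambda+\frac2\pi\sum_{k=1}^2(\rho_k\sin t_k-\lambda t_k)=\frac2\pi .$$

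Equality holds at $\lambda^*=\rho_1\rho_2$, because $\lambda^*=\rho_k\cos t_k$ for both $k$. Thus $H_\mu=\frac2\pi|\cdot|$ exactly.

We apply (9) at $\lambda^*$, with $\eta=\sqrt2\rho_k/N$ on the $k$th circle. If $\rho_k=0$, this circle contributes nothing. Otherwise, for $s\in[0,\pi]$,

$$|\cos s-\cos t_k|=2\sin\frac{s+t_k}2\,\Big|\sin\frac{s-t_k}2\Big|\ \ge\ \frac{\rho_k}\pi|s-t_k| .$$

The part of this circle that contributes to (9) therefore has $\mu$-measure at most $4\sqrt2/(N\rho_k)$, and it contributes at most $8/N^2$. Consequently,

$$\frac2\pi\le H_{\mu_N}(\nu)\le\frac2\pi+\frac{16}{N^2}.$$

This proves (7) for $d=4$. Substituting $\nu_4=0$ proves it for $d=3$. Appendix VII treats all dimensions.

## V. Appendix – Proof of Proposition II.2

**Linearity on order cones** – We first show that $g_\Omega$ is a Lovász extension [12]. Let $x\in\mathbb R^\Omega$ have all entries below $1$, and let $s\in\partial g_\Omega(x)$. Then $\operatorname{prox}_{g_\Omega}(x+s)=x$, so (1) gives $\operatorname{prox}_{g_\Omega+h}(x+s)=x^+$. Hence

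$$s+x-x^+=s'+w,\qquad s'\in\partial g_\Omega(x^+),\quad w\in\partial h(x^+).$$

Both $x-x^+$ and $w$ vanish where $x^+>0$. Therefore $\langle s,x^+\rangle=\langle s',x^+\rangle=g_\Omega(x^+)$. Since $g_\Omega$ is sublinear, this means that $s\in\partial g_\Omega(x^+)$.

If instead all entries of $x$ are positive, pairing with $\min(x,1)-1$ gives $\partial g_\Omega(x)\subset\partial g_\Omega(\min(x,1))$. The subdifferential is unchanged by positive scaling of $x$ and by adding constants. So, for all $x$ and all $c\in\mathbb R$,

$$\partial g_\Omega(x)\subset\partial g_\Omega(\max(x,c))\cap\partial g_\Omega(\min(x,c)).$$

Clipping between consecutive values of $x$ shows that every $s\in\partial g_\Omega(x)$ satisfies $\langle s,1_U\rangle=g_\Omega(1_U)$ for all upper level sets $U$ of $x$.

Fix a total order on $\Omega$, a vector $x$ strictly increasing along it, and $s\in\partial g_\Omega(x)$. Any nondecreasing $x'$ is a constant plus a nonnegative combination of these $1_U$. Hence $g_\Omega(x')\le\langle s,x'\rangle\le g_\Omega(x')$, and $g_\Omega$ is additive on the cone of nondecreasing vectors.

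Each summand $g_n$ is subadditive, so it must also be additive on that cone. A nondecreasing vector on an ordered $S_n$ extends to $\Omega$ by its minimum value, with $\Omega\setminus S_n$ placed first. Thus, for $n\in Q$, the function $g_n$ is linear on every order cone of $\mathbb R^{S_n}$.

**An interval without kinks** – Let $K=rT^{d-1}$ and $\nu_t=\mathbf e_1+t\mathbf e_2$, with $0<t<1/K$. The objective in (2) is polyhedral and nonnegative, so it has a minimizer $x=u+\langle\nu_t,\cdot\rangle$, with $u$ periodic.

Form a multigraph on $\mathbb Z^d/T\mathbb Z^d$ as follows. For each $n\in Q$ and each pair $m\ne m'$ in $S_n$ with $x_m=x_{m'}$, join the classes of $m$ and $m'$ by an edge of displacement $m'-m$.

A simple cycle has at most $T^d$ edges, so its total displacement is $Tv$, with $v\in\mathbb Z^d$ and $\|v\|_\infty\le K$. Summing the equalities $u_{m'}-u_m+\langle\nu_t,m'-m\rangle=0$ along it gives $v_1+tv_2=0$. As $|tv_2|<1$, we get $v_1=v_2=0$.

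The second coordinate of the displacement thus sums to zero on every cycle. So there is a periodic $u'$ such that $x'=u'+\langle\mathbf e_2,\cdot\rangle$ takes equal values on each of the above pairs. For small $|\delta|$, the vector $x+\delta x'$ has the same ties and strict inequalities as $x$ on each $S_n$, $n\in Q$. Its energy is therefore affine in $\delta$.

Near $\delta=0$, the convex function $\delta\mapsto\varphi_g(\nu_{t+\delta})$ thus lies below an affine function, with equality at $0$. It must be affine there. It follows that $\varphi_g$ is linear on the planar cone spanned by $\nu_0$ and $\nu_{1/K}$.

**Conclusion** – This cone has angle $\theta=\arctan(1/K)\ge\pi/(4K)$. At its unit bisector, linearity gives $\varphi_g\ge\min_{\mathbb S}\varphi_g/\cos(\theta/2)$. Hence

$$\mathcal A(g)\ge\frac1{\cos(\theta/2)}-1\ge\frac{\theta^2}8\ge\frac1{16K^2}.\qquad\blacksquare$$

## VI. Appendix – Proof of Lemma IV.1

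That about $T^{d-1}$ wires fit in a cube of side $T$ goes back to Kolmogorov and Barzdin [13]; see also [14]. We also need each wire to wind around the torus as its label prescribes.

**Normalizing the labels** – The vectors $\mathbf e_d$ and $\mathbf e_d-\mathbf e_i$, $i<d$, form a basis of $\mathbb Z^d$. Write each $\ell_e$ as a nonempty sum of $O(1+\|\ell_e\|_1)$ signed basis vectors, and subdivide $e$ accordingly. The first new arc keeps $C_e$, and the others are rigid. Reverse each arc whose label has a minus sign, replacing its interval $C$ by $-C$. The energy is unchanged, and all labels now belong to the basis.

Let $k=\lfloor(T-1)/(3d-4)\rfloor-1$ and $P=\{0,\dots,k-1\}^{d-1}$. If $c$ is small and $T$ is large, there are at most $k^{d-1}/2$ arcs.

**Placing the nodes** – Assign to each end of each arc its own *port* $\alpha\in P$. Do this so that the ports of each node are consecutive on a fixed Hamiltonian path of the grid $P$. Represent a node $v$ by the lattice path $X_v$ through its points $(2\alpha,0)$ and the midpoints between consecutive ones. These paths are disjoint. Isolated nodes are discarded.

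**Factoring the connections** – Extend the map from tail ports to head ports to a permutation of $P$. It is a product of $2d-3$ permutations that change only the coordinates $1,2,\dots,d-1,\dots,2,1$, respectively.

This is the classical rearrangement argument [15]. Write $P=\{0,\dots,k-1\}\times Y$. For each port, join its $Y$-component to that of its image. The resulting bipartite multigraph is $k$-regular, so it splits into $k$ perfect matchings. First replace the first coordinate of each port by the index of its matching. Then permute $Y$ within each matching, by induction on the dimension. Finally, set the first coordinate to its target value.

**Routing one factor** – Suppose that a factor changes only coordinate $i$. Choose $j\notin\{i,d\}$, which is possible because $d\ge3$. Call the last coordinate the height. A wire at $(2\alpha,z)$, whose next port is $\beta$, moves as follows:

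1. It rises to height $z+1+\alpha_i$ and takes one step $+\mathbf e_j$.
2. It runs parallel to $\mathbf e_i$ until its $i$th coordinate is $2\beta_i+1$.
3. It takes one step $-\mathbf e_j$, rises to height $z+k+1$, and takes one step $-\mathbf e_i$.

It ends at $(2\beta,z+k+1)$. These paths are vertex-disjoint modulo $T$. The first vertical parts have even $i$th and $j$th coordinates and are distinguished by $\alpha$. The horizontal runs have odd $j$th coordinate and lie on distinct lines, since each line determines $\alpha$. The second vertical parts have odd $i$th and even $j$th coordinate and are distinguished by $\beta$. The endpoints are distinct and lie above all first vertical parts.

**Winding** – Add one such stage for each $i<d$, with $\beta=\alpha$. In its second move, a wire with label $\mathbf e_d-\mathbf e_i$ takes $T-1$ steps $-\mathbf e_i$ instead of one step $+\mathbf e_i$. It stays on its own line and repeats no point modulo $T$, so disjointness is preserved.

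The $3d-4$ stages end below height $T$. Continue all wires vertically to height $T$. The wire of $e$ now joins $X_{e^-}$ to $X_{e^+}+T\ell_e$.

**Assigning the intervals** – Give the first edge of this wire the interval $C_e$. The remaining wire edges and the paths $X_v$ form a forest on the torus; make them rigid. Give all unused edges the interval $\{0\}$, and extend periodically.

In (2), we may then take $x$ equal to an arbitrary constant $u_v$ on each $X_v$ and constant along each wire after its first edge. The difference across that first edge is $u_{e^+}-u_{e^-}+T\langle\ell_e,\nu\rangle$. Hence $\varphi_g(\nu)=T^{-d}\Phi_{\mathcal G}(T\nu)=T^{1-d}\Phi_{\mathcal G}(\nu)$. Multiplying all intervals by $T^{d-1}$ finishes the proof. $\blacksquare$

## VII. Appendix – Proof of Proposition II.3 in Any Dimension

It remains to prove (7). We construct one smooth function $H$ that star networks approximate at the required rate. We then expand the Euclidean norm in a rapidly convergent series of functions $H(A\,\cdot)$, with integer matrices $A$ and nonnegative coefficients.

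### A. A Smooth Building Block

Fix $\chi\in C^\infty(\mathbb R)$, positive on $]1,2[$ and zero elsewhere, with $\int\chi=2$. Let $\mu$ be the sum of the $2d$ images of $\chi(s)\,ds$ under $s\mapsto\pm s\mathbf e_i$. Set $H=H_\mu$ and $H_N=H_{\mu_N}$.

**Lemma VII.1** *The function $H$ is even, positively homogeneous, and $C^\infty$ away from $0$. Moreover, $H(\nu)\ge\|\nu\|_\infty$ and $0\le H_N(\nu)-H(\nu)\le C|\nu|N^{-2}$.*

*Proof.* Evenness and homogeneity follow from (8). For $\lambda>0$,

$$G_\mu(\lambda,\nu)=\lambda+\lambda\sum_i\psi(\nu_i/\lambda),\qquad\psi(p)=\int(s|p|-1)^+\chi(s)\,ds .$$

The function $\psi$ is smooth away from $0$ and vanishes on $[-\frac12,\frac12]$, so it is smooth everywhere. Let $\|\nu\|_\infty=1$. The derivative

$$\partial_\lambda G_\mu=1-\sum_{i:\,\nu_i\ne0}\int_{\lambda/|\nu_i|}^\infty\chi$$

is at most $-1$ on $]0,1]$ and equals $1$ on $[2,\infty[$. On $]1,2[$ we have $\partial_\lambda^2G_\mu\ge\chi(\lambda)>0$. The minimizer is therefore unique, lies in $]1,2[$, and is nondegenerate. This gives $H(\nu)\ge1$, and smoothness follows from the implicit function theorem.

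Finally, use (9) with $\eta=|\nu_i|/N$ on the $i$th axis. If $\nu_i\neq0$, the contributing values of $s$ on each half-axis lie in an interval of length $2/N$, whatever the value of $\lambda$. $\blacksquare$

### B. One Correction Step

Give $\mathbb S$ its uniform probability measure. For $f=\sum_lf_l$ expanded in spherical harmonics, set $\|f\|_m^2=\sum_l(1+l)^{2m}\|f_l\|_{L^2}^2$. We use two standard facts.

- For integers $m\ge0$, the Sobolev inequalities give $\|f\|_m\le C_m\|f\|_{C^m}$ and $\|f\|_{C^m}\le C_m\|f\|_{m+d}$.
- By the Funk–Hecke theorem, an integral operator with kernel $\kappa(\langle\theta,\nu\rangle)$ multiplies the harmonics of each degree $l$ by a scalar of modulus at most $\sup|\kappa|$. For $\kappa(t)=|t|$ and even $l$, this modulus is at least $c(1+l)^{-(d+2)/2}\ge c(1+l)^{-d}$; see [9] and [16, Section 3.4].

Let $\mathcal Q_L$ be the set of nonnegative combinations of the functions $H(A\,\cdot)$, where $A\in\mathbb Z^{d\times d}$ and $\max|A_{ij}|\le L^{13d}$.

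**Lemma VII.2** *Fix an integer $m\geq0$. For every sufficiently large integer $L$ and every even spherical polynomial $p$ of degree at most $L$ with $\|p\|_0\le L^{-3d}$, there is $q\in\mathcal Q_L$ such that $\|1+p-q\|_m\le L^{-m}$.*

*Proof.* Choose a nonzero smooth $w\ge0$, compactly supported in the invertible $d\times d$ matrices, such that $w(B)$ depends only on $BB^\top$. The integral $\int w(B)H(By)\,dB$ is invariant under rotations of $y$, so we can normalize $w$ to make it equal to $|y|$. Choose also a smooth radial $w_1\ge0$, supported in $\{1\le|v|\le2\}$, with $\int w_1(v)|v|^2dv=1$.

Let $\varepsilon=L^{-2d}$. For a function $\rho$ on $\mathbb S$, define

$$F(B,v,\nu)=w(B)\,w_1(v)\,\rho(v/|v|)\,H\big(B(\varepsilon I+vv^\top)\nu\big).$$

For $\nu\in\mathbb S$ and $\theta=v/|v|$, the number $|(\varepsilon I+vv^\top)\nu|$ depends only on $|v|$ and $\langle\theta,\nu\rangle$. It differs from $|v|^2|\langle\theta,\nu\rangle|$ by at most $\varepsilon$. Hence

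$$\iint F\,dB\,dv=\int_{\mathbb S}\kappa_\varepsilon(\langle\theta,\nu\rangle)\rho(\theta)\,d\theta,\qquad\sup_{|t|\le1}\big|\kappa_\varepsilon(t)-|t|\big|=O(\varepsilon). \tag{10}$$

For large $L$, the multipliers of $\kappa_\varepsilon$ of even degree at most $L$ have modulus at least $c'L^{-d}$. So there is an even spherical polynomial $\rho$, of degree at most $L$, for which the integral in (10) equals $1+p$.

The preimage of $1$ is a positive constant, bounded above and away from zero as $L\to\infty$. The preimage of $p$ has supremum norm $O(L^d\cdot L^d\cdot L^{-3d})$. Thus $0<\rho\le C$ for large $L$. Moreover, $\|\rho\|_{C^j}\le C_jL^{j+d}\le C_j\varepsilon^{-j}$ for $j\ge1$.

On the support of $F$, with $\frac12\le|\nu|\le2$, the argument of $H$ is bounded and has norm at least a constant times $\varepsilon$. By homogeneity, the derivatives of $H$ of order $j$ at $y$ are $O_j(|y|^{1-j})$. Consequently, all derivatives of $F$ of total order $j$ in $(B,v,\nu)$ are $O_j(\varepsilon^{-j})$.

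Let $q(\nu)$ be the Riemann sum of $F(\cdot,\cdot,\nu)$ on the lattice $\varepsilon^2\mathbb Z^{d^2+d}$. Apply Poisson summation to $F$ and to its derivatives in $\nu$, integrating by parts $j>d^2+d$ times. This gives

$$\|q-1-p\|_{C^m}\le C_{j,m}\,\varepsilon^{2j}\varepsilon^{-j-m}.$$

Taking also $j>2m$ yields the stated bound for large $L$.

At each lattice point, the matrix $\varepsilon^{-6}B(\varepsilon I+vv^\top)$ has integer entries, which are $O(L^{12d})$ on the support of $F$. All weights are nonnegative, so $q\in\mathcal Q_L$ for large $L$. $\blacksquare$

### C. An Exact Series

The exponent $13d$ does not depend on $m$. This lets us remove each error at later steps, with rapidly decreasing weights, as in a linear Nash–Moser iteration. Set

$$\gamma=13d(d^2+1),\quad M=2\gamma+3,\quad m=M+3d+1,\quad\delta_k=2^{-kM},\quad L_k=2^kL_0,$$

where the integer $L_0\ge2^{m+1}$ is large enough for Lemma VII.2. Let $\Pi_k$ be the projection onto harmonics of degree at most $L_k$.

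We construct even polynomials $p_k$, admissible in that lemma for $L=L_k$, and take the corresponding $q_k\in\mathcal Q_{L_k}$. Write

$$E_k=\sum_{j=0}^k\delta_j(1+p_j-q_j),\qquad E_{-1}=0 .$$

These functions are even, and $\|E_k\|_m\le\sum_jL_j^{-m}\le1$. Start with $p_0=0$. For $k\ge1$, define $p_k$ by

$$\delta_kp_k=\Pi_kE_{k-1}-\Pi_{k-1}E_{k-2}=\Pi_k(E_{k-1}-E_{k-2})+(\Pi_k-\Pi_{k-1})E_{k-2}.$$

Each of the last two terms has $L^2$ norm at most $L_{k-1}^{-m}$. Hence $\|p_k\|_0\le2^{m+1}L_k^{M-m}\le L_k^{-3d}$, and the induction continues.

Telescoping gives

$$\sum_{j\le k}\delta_jq_j=\sum_{j\le k}\delta_j+\Pi_kE_{k-1}-E_k .$$

The sequence $(E_k)$ converges in $L^2$, so $\Pi_kE_{k-1}-E_k\to0$ in $L^2$. By the Sobolev inequality, the $q_k$ are uniformly bounded on $\mathbb S$. The series therefore converges uniformly, and

$$\sum_{k\ge0}\delta_kq_k=D\quad\text{on }\mathbb S,\qquad D=\sum_{k\ge0}\delta_k>0. \tag{11}$$

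### D. Assembling the Network

Write $q_k=\sum_Ac_{k,A}H(A\,\cdot)$. Since $H\ge\|\cdot\|_\infty$, the mean of $H(A\,\cdot)$ on $\mathbb S$ is at least a constant times the operator norm $\|A\|$. The uniform bound on $q_k$ thus gives $\sum_Ac_{k,A}\|A\|\le C$.

Given $N$, set $s_k=2^{-k(\gamma+1)}N$. If $s_k<1$, discard $q_k$. Otherwise, replace $H$ by $H_{\lfloor s_k\rfloor}$ in $q_k$. In both cases, the error on $\mathbb S$ is $O(s_k^{-2})$, by the bound on $q_k$ and by Lemma VII.1, respectively.

A retained $q_k$ involves at most $(3L_k^{13d})^{d^2}$ matrices. By Sections IV-A and IV-B, each requires a network of size $O(L_k^{13d}s_k)$. Combine all these networks with the coefficients $\delta_kc_{k,A}$. The total size is

$$O\Big(\sum_kL_k^\gamma s_k\Big)=O\Big(N\sum_k2^{-k}\Big)=O(N).$$

By (11), the resulting energy differs from $D$ on $\mathbb S$ by

$$O\Big(\sum_k\delta_ks_k^{-2}\Big)=O\Big(N^{-2}\sum_k2^{-k}\Big)=O(N^{-2}).$$

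This is (7), and Proposition II.3 follows. $\blacksquare$
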